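# SCOS: A NEAR-TIGHT MEMORY–ROUND TRADE-OFF FOR HIGH-DIMENSIONAL FEDERATED CONVEX OPTIMIZATION WITH LOW-RANK CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank Newton-type methods neutralize $k$ stiff directions of a $D$-parameter objective by holding about $k$ vectors of length $D$. We determine how many rounds such memory saves. We consider strongly convex objectives with condition number $\kappa$ outside $k$ unknown directions. These directions may rotate, and along them the objective need only be Lipschitz. Each round evaluates the objective at one broadcast point. Memory is the state kept between rounds, while computation and read-only random bits are free. For every $1\le s\le k$, our algorithm SCOS converges globally using $\tilde O(sD+k^3)$ bits and $\tilde O(k(k/s)^{1/3}\kappa^{2/3})$ rounds. The accuracy and the Lipschitz constant enter only polylogarithmically. Conversely, for $\kappa=3$ and $D\ge k^4$, every randomized algorithm with $sD$ bits needs $\Omega(k(k/s)^{1/3})$ rounds, even if it receives full Hessians. In this regime the two bounds match up to logarithms, from one stored vector to $k$.

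## 1 INTRODUCTION

Newton-type federated learning (FL) aims to remove ill-conditioning from the number of communication rounds. FN-NOW (Anonymous, n.d.) starts from the observation that ill-conditioning is often confined to a few directions. It builds a Nyström approximation from sampled Hessian columns and bounds the error by the first neglected eigenvalue. Its guarantee is local, and its memory is $D$ times the number of columns. Its authors ask for second-order speed at close to first-order cost, and leave the trade-off between performance and cost to future work.

Memory of order $kD$ is typical of methods that exploit $k$ stiff directions. Deflation stores eigenvectors, bundle methods store cuts, and dimension-adaptive cutting planes store a basis. *How many rounds are needed when there is room for only $s<k$ vectors?*

We answer this question in high dimension, in the regime where the curvature outside the stiff directions is comparable to the regularization. Up to logarithmic factors,

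$$\text{rounds}^3\times\text{memory}\;\asymp\;k^4D .$$

First-order memory therefore suffices to remove all polynomial dependence on the stiffness, and it costs a factor $k^{1/3}$ in rounds. Our contributions, in the model of Section 3, are as follows.

- We give SCOS (Sketched Cuts On a Sphere). It uses stateless clients, gradient-sized messages, $\tilde O(sD+k^3)$ bits and $\tilde O(k(k/s)^{1/3}\kappa^{2/3})$ rounds. It needs no client similarity, Hessian continuity or warm start (Theorem 1).
- For $\kappa=3$ and $D\ge k^4$, we prove a matching lower bound against arbitrary randomized algorithms and memory encodings. As in the upper bound, the top Hessian eigenvalues are unrestricted (Theorem 2).
- When the only upper bound on curvature is a pointwise bound on the $k$-th Hessian eigenvalue, we show that $\tilde O(D+k^3)$ bits and $\tilde O(k^2\kappa^{2/3})$ rounds suffice (Corollary 1).

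## 2 RELATED WORK

**Low-rank structure.** Liu et al. (2023) minimize quadratics with $\tilde O(k+\sqrt\kappa)$ gradients by extracting the top eigenspace. Their extension to other functions assumes a Lipschitz Hessian. Zhang & Sra (2025) and Lin & Zhang (2026) obtain linear convergence for $k$ unknown smooth pieces by retaining at least $k$ cuts. Gladin (2026) adapts cutting planes to low-dimensional gradient structure by maintaining a basis.

**Memory and oracle complexity.** Woodworth & Srebro (2019) asked for the trade-off between memory and queries in convex optimization. Marsden et al. (2022) proved the first superlinear memory bound. In dimension $n$ with $n^{2-\delta}$ bits, Blanchard et al. (2023a) proved that deterministic methods need $\tilde\Omega(n^{1+\delta/3})$ queries. Chen & Peng (2023) proved $n^{1+\delta/6-o(1)}$ for randomized methods at quasipolynomial accuracy. Menart et al. (2026) give stronger trade-offs, Yu & Blanchard (2026) treat high-accuracy feasibility, and Blanchard et al. (2023b) give recursive algorithms. Applied in the $k$ stiff dimensions, these lower bounds say nothing once a single model vector has many more than $k^2$ bits. We know of no earlier matching bounds across a polynomial range of memory sizes for convex minimization with an exact oracle.

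**Techniques we build on.** The outer loop is ball acceleration (Carmon et al., 2020) with the momentum damping of Carmon et al. (2022). Bubeck et al. (2019) combined Gaussian smoothing with such acceleration for parallel optimization. Cutting through a Gaussian centroid appears in Gilad-Bachrach et al. (2004). Our use of random sections follows Milman's (1971) proof of Dvoretzky's theorem.

The hard function combines Nemirovski's (1994) chain with the orthogonality barrier of Marsden et al. Its analysis uses a correlated-vector game in the spirit of Chen & Peng, and a counting argument akin to cell sampling (Panigrahy et al., 2010).

## 3 PRELIMINARIES

**Federated learning.** The objective $F:\mathbb R^D\to\mathbb R$ is a weighted average of convex client losses, with minimizer $x^*$ and minimum $F^*$. In one round the server broadcasts a point $y$ and receives the aggregated value $F(y)$ and subgradient $g(y)$. The selection $g$ is a fixed measurable map. Clients keep no state and evaluate their losses only at broadcast points.

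**Memory.** We use the model of Marsden et al. (2022). An $M$-bit algorithm carries an $M$-bit state between rounds. Its queries and output are arbitrary measurable functions of the state, the round number and a read-only random tape. The next state may also depend on the current reply. Computation within a round is unrestricted.

We write $|\cdot|$ for the Euclidean norm and $\lambda_k$ for the $k$-th largest eigenvalue. Constants in $O(\cdot)$ are absolute.

## 4 METHODOLOGY

### 4.1 Problem Formulation

The algorithm is given the strong convexity $\mu$, the number $k$ of stiff directions, the remaining curvature $L$, a distance bound $R$ and a Lipschitz bound $\Lambda$. Section 5 defines these precisely. It is also given a memory parameter $s\in[1,k]$ and an accuracy $\varepsilon\in(0,\mu R^2]$. With $C_0$ a large absolute constant, set

$$\kappa=\frac L\mu,\qquad m=\frac ks,\qquad \iota=\Big\lceil C_0\log\frac{2D\kappa\Lambda^2}{\mu\varepsilon}\Big\rceil,$$

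$$d=\lceil D/m\rceil+k^2\iota^3,\qquad T=7k\iota,\qquad \sigma^2=\frac1{k\iota},\qquad \nu=e^{-\iota/10}.$$

Let $\lfloor t\rfloor_2$ be the largest number $2^j/\mu\le t$ with $j\in\mathbb Z$.

**Algorithm 1: SCOS**

1. Set $x=0$. While $R>\varepsilon/\Lambda$, run one phase, consisting of steps 2–4.
2. Set $r=\mu R/(1000\,\iota^5\sqrt m\,L)$, $\alpha=(r/R)^{2/3}$, $\tilde x=x$ and $A=\lfloor R/(2\Lambda)\rfloor_2$.
3. While $A<100/\mu$:
   - Set $z=(1-\alpha)x+\alpha\tilde x$ and $G=\mathrm{CUTS}(z,r)$.
   - If $|G|\le\mu R/1000$, set $x=z$ and go to step 4.
   - Set $\eta=\lfloor\min\{\alpha A,\;r/(3\alpha|G|)\}\rfloor_2$, and then $A\leftarrow A+\eta$.
   - Set $x\leftarrow x+\frac{\eta}{\alpha A}\big(z-rG/|G|-x\big)$ and $\tilde x\leftarrow\tilde x-\eta G$.
4. Set $R\leftarrow R/2$.
5. After the last phase, output $x$.

### 4.2 Sketched Cuts on a Sphere

We describe CUTS in units where $r=L=1$. Let $\mathcal N$ be a $\nu$-net of the sphere of radius 2 in $\mathbb R^d$, with at most $(6/\nu)^d$ points.

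**Algorithm 2: CUTS$(z,r)$**

Read a fresh matrix $\Gamma\in\mathbb R^{D\times d}$ with independent $N(0,1/d)$ entries from the tape. Set $K=\mathbb R^d$. For $i=1,\dots,T$:

1. Let $a_i$ be the mean of $N(0,\sigma^2I)$ conditioned on $K$. If $|a_i|>1.01$, intersect $K$ with $\{a:\langle a_i,a-a_i\rangle\le0\}$ and continue to the next $i$.
2. Let $Q_i$ project onto the orthogonal complement of the earlier sketches $u_j$. Draw a uniform unit vector $n_i$ in its range. Put $\rho_i=\sqrt{4-|a_i|^2}$ and $\theta_i^0=a_i+\rho_in_i$. Let $\theta_i\in\mathcal N$ be nearest to $\theta_i^0$.
3. Query $y_i=z+\Gamma\theta_i$ and receive $g_i=g(y_i)$. Store $\theta_i$, the value $f_i=F(y_i)$ and the sketch
$$u_i=\Pi_i\Gamma^\top g_i,\qquad \Pi_i=I-\theta_i^0n_i^\top/\rho_i .$$
4. Define
$$c_i(a)=f_i+\langle u_i,a-a_i\rangle-\tfrac{\sigma}{10}|Q_iu_i|,$$
and intersect $K$ with $\{a:c_i(a)\le f_i\}$.
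5. Let $f$ be the smallest stored value and $\delta=\iota^4\sqrt m$. Test whether some convex weights $\pi$ satisfy
$$\textstyle\sum_j\pi_jc_j(a)\ge f-\delta\quad\text{for all }|a|\le1. \tag{1}$$
If so, query the points $y_j$ again, accumulate $G=\sum_j\pi_jg_j$, and return it.

In both algorithms, stored vectors and function values are rounded with error at most $\nu$ in these units. Function values are rounded up. The quantities $z,K,a_i,Q_i,\pi$ are recomputed from the stored data. The algorithm aborts if CUTS does not return, or if it would exceed the budgets of Theorem 1.

**Remark 1 (The sphere and the exponent).** *Moving a distance $r$ in the stiff directions through $\Gamma$ also moves about $\sqrt m\,r$ in the other directions. This changes $F$ by up to about $Lmr^2$, which would hide the progress of one step. On a sphere the change is nearly the same for all queries with a given stiff component, and $\Pi_i$ removes its radial gradient. It then acts as one fixed smoothing of $F$. For bounded $\kappa$ we can take $r\approx R/\sqrt m$, so ball acceleration needs $(R/r)^{2/3}\approx m^{1/3}$ calls of $\tilde O(k)$ rounds each.*

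## 5 CONVERGENCE ANALYSIS

Both assumptions concern only the global objective.

**Assumption 1 (Strong convexity and scale).** *$F$ is finite and $\mu$-strongly convex, $|x^*|\le R$, and $|F(0)|\le\Lambda R$. Subgradients at points within $5R$ of $x^*$ have norm at most $\Lambda$.*

**Assumption 2 ($k$ stiff directions).** *Let $1\le k\le D$ and $L\ge\mu$. For every $x$ and every $\varrho>0$ there is a linear subspace $V$ of dimension at most $k$ such that*
$$F(x+w)\le F(x)+L\varrho^2/2\qquad\text{for all }w\perp V,\ |w|\le\varrho .$$

The subspace is unknown and may depend on $x$ and $\varrho$. Two examples follow.

- Suppose $\nabla^2F\preceq LI+H$ for a fixed positive semidefinite $H$ of rank below $k$. Take $V=\operatorname{range}(H)+\mathbb R\nabla F(x)$. This covers regularized logistic regression with $L=\mu+\lambda_k(\Sigma)/4$, where $\Sigma$ is the second-moment matrix of the features.
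- Suppose $F$ is a maximum of $k$ functions with $L$-Lipschitz gradients. Take the span of their gradients at $x$.

The pointwise eigenvalue bounds used in Nyström analyses also suffice, with a loss in $L$.

**Lemma 1 (Pointwise Hessian bounds).** *If $F$ is convex and $C^2$, and $\lambda_k(\nabla^2F)\le L$ everywhere, then Assumption 2 holds with parameters $\min\{4k,D\}$ and $24kL$.*

The proof is in A.2.

### 5.1 Convergence Analysis for SCOS

**Theorem 1 (Rounds and memory of SCOS).** *Let Assumptions 1 and 2 hold, with $1\le s\le k$ and $0<\varepsilon\le\mu R^2$. With probability at least $9/10$, SCOS outputs $x$ with $F(x)-F^*\le\varepsilon$. It uses at most*
$$k\,(k/s)^{1/3}\kappa^{2/3}\,\iota^7\ \text{ rounds}\qquad\text{and}\qquad(sD+k^3)\,\iota^6\ \text{ bits}.$$

The proof is in B. Taking $s=1$ and applying Lemma 1 gives the following.

**Corollary 1.** *Suppose Assumption 1 holds, $F$ is $C^2$, and $\lambda_k(\nabla^2F)\le\kappa\mu$ everywhere. Then $\tilde O(D+k^3)$ bits and $\tilde O(k^2\kappa^{2/3})$ rounds suffice.*

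### 5.2 A Matching Lower Bound

**Theorem 2 (Rounds required with limited memory).** *There are constants $c,k_0>0$ such that the following holds for $k\ge k_0$, $D\ge k^4$ and $s\ge1$. Suppose an algorithm has at most $sD$ bits. Suppose it reaches error $1/4$ with probability at least $2/3$ on every $C^\infty$ objective satisfying Assumptions 1 and 2 with $\mu=1$, $L=3$, $R=2$ and $\Lambda=D^2$. Then it needs at least*
$$c\,k\big(1+(k/s)^{1/3}\big)$$
*rounds. This remains true if each reply contains all derivatives of $F$ at the query.*

The proof is in C. For these parameters $\iota=O(\log D)$ and $k^3\le D$, so the two theorems combine.

**Corollary 2 (The trade-off).** *In the setting of Theorem 2, let $D(\log D)^{C}\le M\le kD$ for a suitable absolute constant $C$. Up to factors polylogarithmic in $D$, the optimal number of rounds with $M$ bits is $k^{4/3}(D/M)^{1/3}$. In particular, $\tilde\Theta(kD)$ bits are necessary and sufficient for $\tilde O(k)$ rounds.*

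### 5.3 Theoretical Comparisons

Table 1: Global guarantees for bounded $\kappa$, with logarithms omitted.

| Method | Objectives | Memory | Rounds |
|---|---|---|---|
| Accelerated gradient | $\nabla^2F\preceq L_1I$ | $D$ | $\sqrt{L_1/\mu}$ |
| Center of gravity | Lipschitz | $D^2$ | $D$ |
| Liu et al. (2023) | Quadratic, $k$ outliers | $kD$ | $k$ |
| Lin & Zhang (2026) | $k$ smooth pieces | $kD$ | $k$ |
| **SCOS** | Assumption 2 | $sD+k^3$ | $k(k/s)^{1/3}$ |
| **Lower bound** | Assumption 2, $D\ge k^4$ | $sD$ | $k(k/s)^{1/3}$ |

FN-NOW is omitted because its guarantee is local and assumes a Lipschitz Hessian. Theorem 2 does not contradict results of that kind.

## 6 CONCLUSION

In high dimension and for bounded $\kappa$, reducing memory from $k$ vectors to $s$ multiplies the optimal number of rounds by $(k/s)^{1/3}$, up to logarithms. This is an oracle-complexity result, and we make no claim about running time or empirical performance. We do not claim that the dependence on $\kappa$, the additive $k^3$, or Corollary 1 is optimal. Our lower bound does not cover polynomially bounded top eigenvalues or clients that take local optimization steps.

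## REFERENCES

Anonymous. FN-NOW: A communication-efficient Newton-type federated learning via low-rank Hessian approximation. Manuscript under review, n.d.

M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization. *COLT*, 2023a.

M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization. *NeurIPS*, 2023b.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.

X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.

K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

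R. Gilad-Bachrach, A. Navot, N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

Z. Lin, Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I. arXiv:2601.14680, 2026.

Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1991.

M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827, 2026.

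V. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications*, 1971.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

B. Woodworth, N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

Z. Zhang, S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

## A AUXILIARY LEMMAS

### A.1 Standard Facts

**(G1)** A standard Gaussian vector in $\mathbb R^n$ has norm above $\sqrt n+t$ with probability at most $e^{-t^2/2}$. With probability at least $1-2e^{-t^2/2}$, an $n\times p$ standard Gaussian matrix maps every unit vector to one of length between $\sqrt n-\sqrt p-t$ and $\sqrt n+\sqrt p+t$ (Davidson & Szarek, 2001).

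**(G2)** For a standard Gaussian vector $X$ and a Borel set $C$,
$$\Pr(X\in C)\Pr(\operatorname{dist}(X,C)>t)\le e^{-t^2/4}$$
(Maurey, 1991).

**(G3)** If $X\sim N(0,\sigma^2I)$ and $Z=-Z$, then $\Pr(X\in a+Z)\ge e^{-|a|^2/(2\sigma^2)}\Pr(X\in Z)$. This follows by averaging the density at $a+\zeta$ and $a-\zeta$.

**(G4)** A real log-concave variable $X$ with mean 0 and variance 1 has $\Pr(X>0)\ge1/e$ and density at most 1 (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5). Hence $\Pr(X\le0.1)\le0.74$.

### A.2 Proof of Lemma 1

Fix $x$ and $\varrho$, and put $\Delta=12kL\varrho^2$ and $n=4k$. Let $S$ be the compact set of slopes of affine minorants $a\le F$ with $a(x)\ge F(x)-\Delta$. We first show that $S$ lies within $\Delta/\varrho$ of the span of $n-1$ vectors.

This is immediate if the affine dimension of $S$ is at most $n-2$. Otherwise choose $g_1,\dots,g_n\in S$ spanning a simplex of maximal volume, with minorants $a_1,\dots,a_n$. Let $H$ be its smallest altitude. By maximality, $S$ lies within $H$ of the affine hull of the corresponding facet.

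Put $\beta=(\ln2)/\Delta$ and
$$\psi=\beta^{-1}\ln\Big(\frac1n\sum_ie^{\beta a_i}\Big)\le F.$$
For $t>0$, let $y$ minimize $F-\psi+t|\cdot-x|^2$. Then $F(y)-\psi(y)\le\Delta$, so the softmax weights $p_i=e^{\beta(a_i(y)-\psi(y))}/n$ are at most $2/n$. The second-order condition gives
$$\beta\operatorname{Cov}_p(g_i)\preceq\nabla^2F(y)+2tI.$$

Let the columns of $U$ be the gradients of the barycentric coordinates of the simplex. They have norm at most $1/H$, and $U^\top\operatorname{Cov}_p(g_i)U=\operatorname{diag}(p)-pp^\top$. Therefore
$$\operatorname{diag}(p)\preceq\beta^{-1}(L+2t)\,U^\top U+B,$$
where $B\succeq0$ has rank at most $k$. Taking the trace against the projector onto $\ker B$ gives
$$\frac12=1-\frac{2k}n\le\frac{(L+2t)\,n}{\beta H^2}.$$
Letting $t\to0$ yields $H^2\le12kL\Delta=(\Delta/\varrho)^2$, as claimed.

Let $V$ be spanned by these $n-1$ vectors and $\nabla F(x)$. Consider any affine minorant $a$, with slope $g$ and gap $e=F(x)-a(x)$. Mix it with the tangent at $x$, giving $a$ the weight $\Delta/(\Delta+e)$. The resulting slope belongs to $S$, so $\operatorname{dist}(g,V)\le(\Delta+e)/\varrho$. Thus $a(x+w)\le F(x)+\Delta$ for $w\perp V$ with $|w|\le\varrho$. Taking the supremum over $a$ proves the lemma. ∎

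### A.3 The Guarantee of CUTS

Here $R$ and $r$ refer to the current phase. Let $\xi\sim N(0,4r^2I_D/d)$. Call a pair $(x,\varphi)$ **$(\rho,\beta)$-good** if, with probability at least $1-\beta$ over $\xi$, some point $q$ satisfies
$$|q-x-\xi|\le\rho r\qquad\text{and}\qquad F(q)\le\varphi.$$
Put $G_0=\iota^5\sqrt m\,Lr=\mu R/1000$.

**Lemma 2.** *Before a call to CUTS, fix $z$ and two $(\frac12,\frac12)$-good pairs $(x,\varphi)$, with all three points within $3R$ of $x^*$. With probability at least $1-e^{-\iota/2}$, the call returns within $2T$ rounds, and the following holds for both pairs.*

*(a) If $|G|\le G_0$, then $\min_{|y-z|\le3r}F(y)\le\varphi+G_0(|x-z|+r)$.*

*(b) If $|G|>G_0$, there is one number $\varphi^+$ such that $(z-rG/|G|,\varphi^+)$ is $(0.3,2e^{-\iota})$-good and*
$$\varphi\ge\varphi^++\langle G,x-z\rangle+r|G|/3 .$$

*Proof.* Use units with $r=L=1$. Call a quantity *tame* if it is bounded by a fixed polynomial in $\iota$ and $D\kappa\Lambda^2/(\mu\varepsilon)$. The numbers $m,T,d$ and the rescaled $R,\Lambda$ are tame. For large $C_0$, the product of $\nu$ with any tame quantity below is at most 1, and $\iota$ exceeds every absolute constant that we need. Put
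$$\varrho=\iota^2\sqrt m,\qquad\omega=\frac1{1000\sqrt m},\qquad\text{so that}\quad\omega\varrho^2=\frac\delta{1000}.$$

Let $p$ minimize $F$ on the ball of radius 3 about $z$. Choose $g^*\in\partial F(p)$ with $\langle g^*,y-p\rangle\ge0$ on that ball. Let $V$ be spanned by $g^*$ and the subspace of Assumption 2 for $(p,\varrho)$, so $\dim V\le2k$. Write $P$ and $P^\perp$ for the projectors onto $V$ and $V^\perp$, and set
$$v_i=Pg_i,\qquad w_i=P^\perp g_i.$$
Call $\xi$ *typical* if $|\xi|\le6\sqrt m$ and $|P\xi|\le0.01$. By (G1), this fails with probability at most $e^{-\iota}$.

**Step 1: Sets fixed before $\Gamma$ is drawn.** Let $\mathcal V$ be a $\nu$-net of the ball of radius 2 in $V$, with at most $(6/\nu)^{2k}$ points. For $v\in\mathcal V$, let $h(v)$ be the smallest number for which
$$C_v=\{\xi:F(z+v+P^\perp\xi)\le h(v)\}$$
has probability at least $e^{-d\iota}$.

Next consider a given pair $(x,\varphi)$. For typical $\xi$, any witness $q$ has $|P(q-x)|\le0.51$. By pigeonhole, there is $v_x\in\mathcal V$ with $|v_x|\le0.52$ for which the closed set
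$$C'_x=\{\xi:\ \exists q,\ |q-x-\xi|\le\tfrac12,\ |P(q-x)-v_x|\le\nu,\ F(q)\le\varphi\}$$
has probability at least $e^{-d\iota}$.

**Step 2: Random events.** With probability at least $1-e^{-\iota/2}$, all of the following hold.

- **(E1)** $\|\Gamma\|\le3\sqrt m$, and $0.999|v|\le|\Gamma^\top v|\le1.001|v|$ for all $v\in V$.
- **(E2)** For all $\theta\in\mathcal N$ and $v\in\mathcal V$, we have $F(z+v+P^\perp\Gamma\theta)\ge h(v)$. Also, $\Gamma\theta$ is within distance $\iota$ of every set from Step 1.
- **(E3)** For all $\theta\in\mathcal N$, the vector $w=P^\perp g(z+\Gamma\theta)$ satisfies $\operatorname{dist}(\Gamma^\top w,\mathbb R\theta)\le2\sqrt\iota\,|w|$.
- **(E4)** At every query step, $|\langle\Gamma^\top v,n_i\rangle|\le\frac\sigma{1000}|Q_i\Gamma^\top v|$ for all $v\in V$.

Event (E1) follows from (G1).

For fixed $\theta$, the vector $\Gamma\theta$ has the law of $\xi$. By the definition of $h$ and by (G2), each statement in (E2) fails with probability at most $e^{-d\iota}$. For (E3), the restriction of $\Gamma$ to $\theta^\perp$ is independent of $\Gamma\theta$, and hence of $w$. So (G1) gives the same failure bound. There are at most $e^{d\iota/2}$ statements in (E2) and (E3) together.

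For (E4), condition on $\Gamma$ and the past. The vector $n_i$ is uniform on a sphere in at least $d/2$ dimensions. By (G1), its projection onto the fixed subspace $Q_i\Gamma^\top V$ has norm $O(\sqrt{(k+\iota)/d})\le\sigma/1000$, except with probability $O(e^{-\iota})$.

Assume these events from now on. All queries are within $6\sqrt m$ of $z$, so $|g_i|\le\Lambda$.

**Step 3: The stored cuts are accurate.** Define the ideal cuts
$$\hat c_i(a)=f_i+\langle v_i,\Gamma a-\Gamma\theta_i\rangle.$$
Let $e_i=|u_i-\Gamma^\top v_i|$ and $\chi_i=|\langle\Gamma^\top v_i,n_i\rangle|$.

The set $K$ is invariant under translations in the range of $Q_i$, so $Q_ia_i=0$. Consequently $\Pi_i\theta_i^0=0$. Also $\rho_i\ge1.7$ and $\|\Pi_i\|\le2.2$. Events (E1) and (E3) then give $|\Pi_i\Gamma^\top w_i|\le5\sqrt\iota\,|w_i|$. Together with (E4), this yields
$$e_i\le1.2\chi_i+5\sqrt\iota\,|w_i|+\nu,\qquad \chi_i\le\tfrac\sigma{1000}\big(|Q_iu_i|+e_i\big).$$
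Both $e_i$ and $\chi_i$ are therefore at most $\frac\sigma{500}|Q_iu_i|+6\sqrt\iota\,|w_i|+2\nu$. For $|a|\le4$ we have
$$c_i(a)-\hat c_i(a)\le6e_i+2\chi_i+1-\tfrac\sigma{10}|Q_iu_i|.$$
It follows that
$$c_i(a)+e_i\le\hat c_i(a)+\iota(1+|w_i|)\qquad(|a|\le4). \tag{2}$$

**Step 4: Cuts with large $w_i$ are slack at $p$.** By (E1) and (E4), $|P\Gamma\theta_i|\le1.015$. Since $g^*\in V$,
$$F(y_i)\ge F(p)+\langle g^*,z+P\Gamma\theta_i-p\rangle\ge F(p).$$
Thus $F(p)\le f$.

Apply Assumption 2 at $p$ in the direction of $w_i$, and use the subgradient inequality at $y_i$:
$$F(y_i)+\langle g_i,p-y_i\rangle+\varrho|w_i|\le F(p)+\varrho^2/2.$$
By (E1), there is $\hat p$ with $|\hat p|\le3.01$ and $P\Gamma\hat p=P(p-z)$. Since $|p-y_i|\le9\sqrt m\le\varrho/2$,
$$\hat c_i(\hat p)=f_i+\langle v_i,p-y_i\rangle\le f+\varrho^2-\varrho|w_i|/2. \tag{3}$$

**Step 5: Termination.** Suppose (1) never holds. Then no $u_i$ is zero. Under the conditioned Gaussian at step $i$, the variable $\langle u_i,a-a_i\rangle$ is log-concave with mean zero and standard deviation at least $\sigma|Q_iu_i|$. By (G4), each step of either kind retains at most a fraction $0.74$ of the mass. The final $K$ thus has Gaussian measure at most $0.74^T<e^{-2k\iota}$.

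By the minimax theorem, some $a^\circ$ with $|a^\circ|\le1$ has $c_i(a^\circ)<f-\delta$ at all query steps. Put $\bar a=(1-\omega)a^\circ+\omega\hat p$, so $|\bar a|\le1.003$. Inequalities (2) and (3) give $c_i(\hat p)+e_i\le f+2\varrho^2$. Hence
$$c_i(\bar a)+\omega e_i\le f-\delta/2.$$

Let $Z$ consist of the sums $\zeta+\zeta'$ for which:

- $\zeta'\in\Gamma^\top V$, $|\zeta'|\le\nu$, and $\zeta\perp\Gamma^\top V$;
- $|\langle u_i-\Gamma^\top v_i,\zeta\rangle|\le\omega e_i$ at query steps;
- $|\langle a_i,\zeta\rangle|\le\omega|a_i|$ at the other steps.

On $\bar a+Z$, query steps have $c_i\le f-\delta/2+1\le f_i$. The other steps have $\langle a_i,a\rangle\le1.01|a_i|\le|a_i|^2$. So $\bar a+Z\subseteq K$.

Since $m\le k$, we have $\omega^2/\sigma^2\ge10^{-6}\iota$. The conditions on $\zeta$ therefore hold with Gaussian probability at least $1/2$. Including the condition on $\zeta'$, the symmetric set $Z$ has measure at least $\frac12(\nu/(5\sqrt k))^{2k}\ge e^{-k\iota}$. By (G3), $K$ has measure at least $e^{-2k\iota}$, a contradiction.

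**Step 6: The aggregated cut.** For the weights in (1), set
$$\bar v=\sum\pi_iv_i,\qquad W=\sum\pi_i|w_i|,\qquad b=\sum\pi_i\big(f_i-\langle v_i,\Gamma\theta_i\rangle\big).$$
Then $|\bar v|\le|G|+1$ and $|\bar v-G|\le W+1$. By (1), (2) and (E1),
$$b\ge f+0.999|\bar v|-\delta-\iota(1+W).$$
Averaging (3) gives $b-3|\bar v|\le f+\varrho^2-\varrho W/2$. These two inequalities imply $W=O(|G|/\varrho+\varrho)$.

Put $E=\max\{|G|,G_0\}/\iota$. Then $\delta+\iota(1+W)=O(E)$, and
$$b\ge f+0.999|G|-O(E). \tag{4}$$

**Step 7: The given pairs.** By (E2), choose $\xi_i\in C'_x$ within $\iota$ of $\Gamma\theta_i$, with witness $q_i$. Then $|q_i-x-\Gamma\theta_i|\le2\iota$. Therefore
$$\varphi\ge F(y_i)+\langle g_i,q_i-y_i\rangle\ge f_i+\langle g_i,x-z\rangle+\langle v_i,v_x-\Gamma\theta_i\rangle-2\iota|w_i|-1.$$
The vector $v_x$ is the same for every $i$. Averaging and applying (4) gives
$$\varphi\ge f+\langle G,x-z\rangle+0.47|G|-O(E). \tag{5}$$
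Since $F(p)\le f$, this proves (a). If $|G|>G_0$, it proves the inequality in (b) with $\varphi^+=f+\delta$.

**Step 8: The new pair is good.** Let $|G|>G_0$. Choose $j$ with $f_j=f$, and $v^\circ\in\mathcal V$ within $\nu$ of $P\Gamma\theta_j$. Then $|v^\circ|\le1.02$, and (E2) gives $h(v^\circ)\le f+1$.

For each $i$, choose $\xi_i\in C_{v^\circ}$ within $\iota$ of $\Gamma\theta_i$. Then
$$f+1\ge F(z+v^\circ+P^\perp\xi_i)\ge f_i+\langle v_i,v^\circ-\Gamma\theta_i\rangle-\iota|w_i|-1.$$
Averaging and applying (4) gives $\langle G,v^\circ\rangle\le-0.99|G|$. Consequently
$$\big|v^\circ+G/|G|\big|^2\le1.02^2+1-1.98<1/16.$$

By (G2), with probability at least $1-2e^{-\iota}$, a fresh $\xi$ is typical and lies within $\iota$ of some $\xi'\in C_{v^\circ}$. Define
$$w=P^\perp\xi'+P^\perp(\xi-\xi')/\omega,\qquad q=(1-\omega)(z+v^\circ+P^\perp\xi')+\omega(p+w).$$
Here $w\perp V$ and $|w|\le\varrho$. By convexity and Assumption 2,
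$$F(q)\le f+1+\omega\varrho^2/2\le\varphi^+.$$
Finally,
$$q-(z-G/|G|)-\xi=v^\circ+G/|G|+\omega(p-z-v^\circ)-P\xi,$$
which has norm at most $0.3$. This proves (b). ∎

## B PROOF OF THEOREM 1

We show that a phase starting with $|x-x^*|\le R$ makes at most $4\iota/\alpha$ calls and ends with $|x-x^*|\le R/2$. We argue by induction over its first $5\iota/\alpha$ iterations. This number is tame.

**Good pairs.** For every $y$, the pair $(y,F(y)+18mLr^2)$ is $(0.3,e^{-\iota})$-good. To see this, apply Assumption 2 at $y$ with radius $6\sqrt m\,r$, and take $q=y+P^\perp\xi$ for that subspace. This gives an initial pair $(x,\varphi)$ and a fixed pair $(x^*,\varphi^*)$.

In the analysis, update $\varphi$ toward $\varphi^+$ with the coefficient used to update $x$. That coefficient is at most 1. By convexity, a convex combination of good pairs is good, with the larger radius and the sum of the failure probabilities. Each rounding adds $\nu$ to the radius. Thus $(x,\varphi)$ remains $(\frac12,\frac12)$-good.

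**Potential.** Let
$$\Psi=A(\varphi-\varphi^*)+\tfrac12|\tilde x-x^*|^2.$$
Initially $\Psi\le R^2$. We have $\tilde x-z=\frac{1-\alpha}\alpha(z-x)$. Lemma 2(b), applied to both pairs, therefore gives
$$\langle G,\tilde x-x^*\rangle\ge\frac{\varphi^+-\varphi}\alpha+(\varphi-\varphi^*)+\frac{r|G|}{3\alpha}.$$
The update increases $A(\varphi-\varphi^*)$ by $\eta(\varphi-\varphi^*)+\eta(\varphi^+-\varphi)/\alpha$. Before rounding, the change in $\Psi$ is thus at most
$$-\frac{\eta r|G|}{3\alpha}+\frac{\eta^2|G|^2}2\le-\frac{\eta r|G|}{6\alpha}. \tag{6}$$

Rounding adds at most $R^2/10$ in total. Since $\varphi\ge F^*$ and $A\le200/\mu$, we also have $A(\varphi-\varphi^*)\ge-R^2/10$. Hence
$$-0.1R^2\le\Psi\le1.1R^2,\qquad|\tilde x-x^*|\le2R.$$
The target point $z-rG/|G|$ is within $(1-\alpha)|x-x^*|+2\alpha R+r$ of $x^*$. By induction, $|x-x^*|\le2R+r/\alpha$ up to rounding, which is below $3R$. So Lemma 2 applies at every iteration.

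**Length of a phase.** If the second term attains the minimum defining $\eta$, then $\eta|G|\ge r/(6\alpha)$. By (6), $\Psi$ decreases by at least $r^2/(36\alpha^2)=\alpha R^2/36$. This happens at most $44/\alpha$ times.

Every other update multiplies $A$ by at least $1+\alpha/2$. The total growth required is at most $400\Lambda/(\mu R)\le e^\iota$. The phase therefore makes at most $4\iota/\alpha$ calls.

**End of a phase.** Suppose the phase ends with $|G|\le G_0$. Lemma 2(a), applied to $(x^*,\varphi^*)$, gives a point within $3r$ of $z$ whose error is at most $\mu R^2/50$.

Otherwise $A\ge100/\mu$, and the bound on $\Psi$ gives $\varphi-F^*\le\mu R^2/50$. Goodness then gives a point with at most this error within $7\sqrt m\,r$ of $x$.

In both cases, strong convexity places that point within $R/5$ of $x^*$. The new $x$ is therefore within $R/2$ of $x^*$.

**Resources.** After at most $\iota$ phases, $|x-x^*|\le\varepsilon/\Lambda$, so $F(x)-F^*\le\varepsilon$. The number of calls is tame, so all of them succeed with probability at least $9/10$. The number of rounds is at most
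$$\iota\cdot\frac{4\iota}\alpha\cdot2T=O\big(k\,m^{1/3}\kappa^{2/3}\iota^{19/3}\big).$$
The state consists of $O(1)$ vectors in $\mathbb R^D$, $O(T)$ vectors or net indices in $\mathbb R^d$, and $O(T)$ scalars. Each coordinate needs $O(\iota)$ bits, as does the dyadic number $\mu A$. The total is
$$O\big((D+Td)\,\iota\big)=O(sD\iota^2+k^3\iota^5).$$
The remaining powers of $\iota$ absorb the constants. ∎

## C PROOF OF THEOREM 2

Notation in this appendix is local. All asymptotics are as $k\to\infty$.

### C.1 The Hard Objective

Let $n=\lfloor(k-1)/2\rfloor$, $\delta=1/(10n)$ and $\tau=\delta/8$. Draw independent vectors $v_1,\dots,v_n\sim N(0,nI/D)$ and $a_1,\dots,a_n\sim N(0,I)$. Define
$$F(x)=\frac{|x|^2}2+\max\Big\{\max_{i}\big(\langle v_i,x\rangle-i\delta\big),\ \max_{j,\pm}\big(\pm n^2\langle a_j,x\rangle-1\big),\ |x|^2-2\Big\}.$$
Call the three kinds of pieces *chain pieces*, *rows* and *the wall*. Fix an order on the pieces. We let the oracle reveal the entire first maximal piece. Smoothing is done in C.4.

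The function is 1-strongly convex. If $w$ is orthogonal to $x$ and to all $v_i$ and $a_j$, then $F(x+w)\le F(x)+\frac32|w|^2$. So Assumption 2 holds with $L=3$. Since $F(0)=-\delta$ and $F(x)\ge|x|^2/2-1$, we have $|x^*|\le2$.

With probability $1-o(1)$, Assumption 1 holds with $\Lambda=D^2$, and $F^*\le-0.48$. For the latter claim, let $P$ project onto the orthogonal complement of the $a_j$. By (G1), the Gram matrix of the vectors $Pv_i/\sqrt n$ is within $O(\sqrt{n/D})=o(1/n)$ of the identity in operator norm. Hence $x=-\frac1n\sum_iPv_i$ has $|x|^2\le1.01$, and all its pieces are at most $-0.99$.

Fix the random tape, and assume the algorithm uses $T\le n^2$ rounds. Treat its output as a final, unanswered query.

### C.2 The Chain Is Revealed in Order

Let run $i$ be the execution with chain pieces $i,\dots,n$ deleted. Its queries are independent of $v_i,\dots,v_n$. Let $\mathcal G$ be the event that
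$$|\langle v_l,x\rangle|\le\tau|x|\quad\text{for every }i,\text{ every query }x\text{ of run }i,\text{ and every }l\ge i.$$
Its failure probability is at most $2n^2(T+1)e^{-\tau^2D/(2n)}=o(1)$.

Let $t_i$ be the first round in which the real run receives a chain piece of index at least $i$, with $t_i=\infty$ if there is none. Through that round, its queries agree with those of run $i$.

Assume $\mathcal G$, and let $x$ be the query at a finite $t_i$.- The returned piece is at least as large as the wall, so $|x|\le2$.
- Since $4\tau<\delta$, the returned piece has index exactly $i$.
- Comparing this piece with the others gives
$$|\langle a_j,x\rangle|\le n^{-2}\ \ \text{for all }j,\qquad \langle v_l,x\rangle\le-(i-l)\delta+2\tau\ \ \text{for }l\le i. \tag{7}$$

In particular, the finite $t_i$ are strictly increasing and $t_n\ge n$. If $t_n=\infty$, the output agrees with that of run $n$, and so
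$$F(x)\ge|x|^2/2-\tau|x|-0.1\ge-0.11.$$
Its error then exceeds $0.3$. It remains to bound $t_n$ from below.

### C.3 Every Block of the Chain Costs More Than $n/2$ Rounds

Set
$$\ell=\lceil100\,n^{2/3}s^{1/3}\rceil,\qquad\gamma=\frac{(\ell/n)^{3/2}}{80},\qquad N=\lfloor\gamma^2D/64\rfloor\ge\frac{2sD}n.$$

**Claim.** *For $1\le i\le n-\ell$, the probability that $\mathcal G$ holds and $t_{i+\ell}\le\min\{T,\ t_i+n/2\}$ is at most $2^{1-n}$.*

*Proof.* Condition on $v_1,\dots,v_i$. Write $\mathbf v=(v_{i+1},\dots,v_{i+\ell})$ and
$$g=\frac1{\sqrt{\ell n}}\sum_{l=i+1}^{i+\ell}v_l\sim N(0,I/D).$$

Fix a memory state $Z$, a time $t$, and a set $S\subseteq[n]$ with $|S|\le n/2$. Simulate the algorithm from $(Z,t)$, retaining only the wall, the rows in $S$, and the chain pieces up to $i+\ell$. Let $X(\mathbf v)$ be the first query that returns chain piece $i+\ell$, or $0$ if there is none. This map does not depend on the rows outside $S$. Say that $(Z,t,S)$ *wins* on $\mathbf v$ if
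$$|X|\le2,\qquad|\langle g,X\rangle|\ge\gamma,\qquad|\langle a_j,X\rangle|\le n^{-2}\ \ \text{for all }j\notin S. \tag{8}$$

*Reduction.* Suppose the event in the claim occurs. Take $(Z,t)$ just after round $t_i$, and let $S$ be the set of rows returned between $t_i$ and $t_{i+\ell}$. Deleting pieces that are not returned changes no reply, so the simulation agrees with the real run. Summing (7) over the block gives
$$\sum_{l=i+1}^{i+\ell}\langle v_l,X\rangle\le-\frac{\delta\ell(\ell-1)}2+\frac{\delta\ell}4\le-\frac{\delta\ell^2}8.$$
Hence this triple wins. Moreover, $(Z,t)$ can be read from run $i+1$, which is independent of $\mathbf v$.

*A moment bound.* Fix a triple and the rows in $S$. Let $q$ be its winning probability over $\mathbf v$, as a function of the other rows. Then $\mathbb E\,q^N$ is the probability of winning on $N$ independent copies of $\mathbf v$ with the same rows.

Expose these copies one at a time, together with the products $\langle a_j,X\rangle$ for $j\notin S$. Let $U$ be the span of the earlier outputs $X$. By (G1), except with probability $2e^{-\gamma^2D/128}$, the next $g$ satisfies $|g|\le2$ and has a projection onto $U$ of norm at most $\gamma/4$. In that case the first two conditions in (8) force
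$$\operatorname{dist}(X,U)\ge\gamma/4.$$

Given the history and the new copy, the products $\langle a_j,X\rangle$ for $j\notin S$ are then independent Gaussians with standard deviation at least $\gamma/4$. Each satisfies (8) with probability at most $4/(\gamma n^2)\le2^{-8}$, and there are at least $n/2$ of them. The conditional probability of the next win is therefore at most
$$2^{-4n}+2e^{-\gamma^2D/128}\le2^{-3n}.$$
Thus $\mathbb E\,q^N\le2^{-3nN}$. Markov's inequality gives $\Pr(q\ge2^{-2n})\le2^{-nN}$.

*Counting states.* There are at most $2^{sD}\cdot T\cdot2^n\le2^{sD+2n}$ triples, and $nN\ge2sD\ge sD+3n$. Except with probability $2^{-n}$ over the rows, every triple therefore has $q<2^{-2n}$. For such rows, run $i+1$ determines $(Z,t)$. The probability over $\mathbf v$ that any of the at most $2^n$ sets $S$ wins is then at most $2^{-n}$. This proves the claim. ∎

Apply the claim at $i=1,1+\ell,1+2\ell,\dots$. With probability $1-o(1)$,
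$$t_n\ge\max\Big\{n,\ \frac n2\Big\lfloor\frac{n-1}\ell\Big\rfloor\Big\}\ge c\,k\big(1+(k/s)^{1/3}\big).$$
An algorithm with fewer rounds has error above $0.3$ with probability $1-o(1)$. This holds for every tape, and hence for a random tape.

### C.4 Smoothing

Convolve the maximum, as a function of its $3n+1$ arguments, with an even smooth density supported in $[-h,h]^{3n+1}$. The result is smooth, convex, nondecreasing in each argument, and 1-Lipschitz in the maximum norm. It exceeds the maximum by at most $h$, and equals it wherever the two largest arguments differ by more than $2h$. For small $h$, the resulting $C^\infty$ objective $F_h$ satisfies the assumptions by the arguments of C.1.

For each tape, the algorithm has only finitely many possible queries. Almost surely, every one of them has a unique maximal piece. At zero this is the first chain piece, and elsewhere ties have probability zero.

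As $h\to0$, the probability that $F_h=F$ near all these queries therefore tends to 1. On that event, all derivatives of $F_h$ at a query are determined by the piece that our oracle reveals.

Fix a sufficiently small $h$. Averaging over the random objective gives one admissible $C^\infty$ objective on which the algorithm has error above $1/4$ with probability greater than $1/3$. ∎
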